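# ALMOST EVERYWHERE CONVERGENCE OF THE ITERATIVE SCALING PROCEDURE UNDER LOGARITHMIC MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

Deming and Stephan [4] proposed in 1940 to fit a table to given totals by rescaling its rows and columns in turn. For finite matrices this iterative scaling procedure (ISP, or Sinkhorn's algorithm) is well understood. Sinkhorn and Knopp [11] settled the doubly stochastic case, and Csiszár [3] and Pretzel [8] the case of general totals. Pretzel's proof follows the individual cells and multipliers. The argument of his Lemma 2 shows that if the cells of a connected matrix converge, and no non-zero cell is lost, then the suitably normalized multipliers converge too.

Kullback [5] carried the procedure over to probability densities. Rüschendorf [10] proved convergence there under regularity conditions, and Nutz and Wiesel [6] for densities $e^{-c}$ where $c\geqslant0$ is continuous and has an exponential moment. Recently Brannan and Gerolin [1] have treated all integrable $c\geqslant 0$. They obtain convergence of the tables in total variation, and of the normalized logarithms of the multipliers in $L^1$. These theorems concern convergence in norm. They also require a density with respect to a product measure, which excludes, for instance, the joint law of two successive positions of a chain with finitely many possible moves in a continuum of states.

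The corresponding linear problem, that of alternating two conditional expectations, has a classical pointwise theory. Almost everywhere convergence was proved in $L^2$ by Burkholder and Chow [2] and Stein [12], and in $L\log L$ by Rota [9]. Ornstein [7] showed that the analogous theorem for self-adjoint Markov operators fails in $L^1$ (see also Tao [13]).

We develop here a pointwise theory of the ISP on an arbitrary measurable space, with no product density. We assume that some table with the desired totals is diagonally equivalent to the initial one, so the case of vanishing cells is not treated. If the logarithms of the multipliers in that equivalence are integrable, then almost every cell converges (Theorem 1). If they lie in $L\log L(\log\log L)^3$, then almost every multiplier converges (Theorem 2). On the other hand, no moment condition of order $o(t\log t)$ on these logarithms is enough for the multipliers (Theorem 3). Thus on the scale $L(\log L)^\alpha$ the critical exponent is exactly $1$, and below it the cells can converge while the multipliers diverge. The class $L\log L$ itself is left undecided. Finally the positive results are extended to the case where some row totals and some column totals are both left unspecified, which was raised for matrices at the end of [8] (Theorem 4).

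Throughout, $\mathcal R$ and $\mathcal C$ are two sub-$\sigma$-fields of a measurable space, for example those generated by the two coordinates of a product. A *table* is a finite measure on the space. Its row and column totals are its restrictions to $\mathcal R$ and $\mathcal C$. A set or function is *invariant* if, up to null sets, it is measurable for both fields. A table is *connected* if all invariant functions are constant.

Two tables $A$ and $Q$ are *diagonally equivalent* if $Q=xyA$, where $x$ and $y$ take values in $(0,\infty)$, $x$ is $\mathcal R$-measurable and $y$ is $\mathcal C$-measurable. We fix such a pair, with $Q$ of mass $1$, and apply the ISP to $A$ with the totals of $Q$ as targets. The iterates are
$$A^{(2n)}=x_ny_nA,\qquad A^{(2n+1)}=x_ny_{n+1}A,\qquad y_0=1.$$
The even ones have the desired row totals and the odd ones the desired column totals. Integrability and null sets refer to $Q$. We write $f\in\mathcal L$ if $|f|\log|f|\,(\log\log|f|)^3$ is integrable over $\{|f|>16\}$.

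**THEOREM 1.** *If $\log x$ and $\log y$ are integrable, then $dA^{(n)}/dQ\to1$ almost everywhere.*

**THEOREM 2.** *If $\log x$ and $\log y$ belong to $\mathcal L$, then $x_n$ and $y_n$ converge almost everywhere to positive finite limits with product $xy$.*

**THEOREM 3.** *Let $g\geqslant0$ be non-decreasing, with $g(t)=o(\log t)$ as $t\to\infty$. There are connected tables $A$ and $Q=xyA$ such that $|f|(1+g(|f|))$ is integrable for $f=\log x$ and $f=\log y$, while both $(x_n)$ and $(y_n)$ diverge almost everywhere.*

We begin with a change of variables. Let $E$ denote expectation under $Q$. Let $E_n$ be conditional expectation on $\mathcal C$ for even $n$ and on $\mathcal R$ for odd $n$, and put $\sigma_n=(-1)^n$. The functions $\psi_{2n}=\log(y_n/y)$ and $\psi_{2n+1}=\log(x/x_n)$ satisfy
$$e^{\sigma_n\psi_{n+1}}=E_{n+1}e^{\sigma_n\psi_n}.\tag{1}$$
An *orbit* is any sequence $(\psi_n)_{n\geqslant N}$ of integrable functions satisfying (1) and $E_n\psi_n=\psi_n$. Unless we say otherwise, $N=0$. The recursion preserves order, fixes constants and commutes with the addition of constants. Also $(-\psi_{n+1})$ is an orbit when rows and columns are interchanged. Order comparisons of this kind are also used in [1].

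With an orbit we associate
$$p_n=e^{\sigma_n(\psi_n-\psi_{n+1})},\qquad m_n=E_np_n,\qquad H_n=E\,\vartheta(p_n),$$
where $\vartheta(s)=s-1-\log s\geqslant0$. For the ISP itself $p_n=dA^{(n)}/dQ$. From (1),
$$E_{n+1}p_n=1,\qquad p_{n+1}=p_n/m_n,\qquad \psi_n-\psi_{n+2}=\sigma_n\log m_n.\tag{2}$$
Since $E_n\log p_n\leqslant\log m_n\leqslant m_n$, a solution of (1) is an orbit as soon as its first two terms are integrable.

For the ISP we have $\psi_0=-\log y$ and
$$E_1\psi_0\leqslant\psi_1=\log x+\log E_1(1/xy),$$
where $1/xy$ is integrable. So under the hypothesis of Theorem 1 we have an orbit. The positive part of the logarithm of an integrable function has all moments. Hence under the hypothesis of Theorem 2, (2) gives
$$\psi_n^-\in\mathcal L\quad(n\text{ even}),\qquad\psi_n^+\in\mathcal L\quad(n\text{ odd}).\tag{3}$$

The letter $C$ denotes constants. They are absolute, except in Propositions 3 and 6 and the proof of Theorem 1, where they may depend on the orbit.

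**PROPOSITION 1.** *For any orbit $H_n-H_{n+1}=E\,\vartheta(m_n)$, and every mean $E\psi_n$ lies between the means of the first two terms. For an orbit starting at $0$ and $\lambda\geqslant0$,*
$$\beta(\lambda):=\sup_nE(|\psi_n|-\lambda)^+\leqslant E\log(1+e^{\psi_1-\lambda})+E(\psi_0^--\lambda)^+.$$

*Proof.* As $Ep_n=Em_n=1$, the identity follows from (2). Also $E\psi_{n+1}-E\psi_n=\sigma_nH_n$. These increments alternate in sign and decrease in size, which gives the second assertion.

The orbit starting from $\max(\psi_0,\lambda)$ dominates $\max(\psi_n,\lambda)$, and its second term is at most $\log(e^{\psi_1}+e^\lambda)$. The orbit starting from $\min(\psi_0,-\lambda)$ lies below $\min(\psi_n,-\lambda)$. Applying the second assertion to these two orbits gives the bound.

The next estimate uses monotone test functions, as in the theory of non-linear diffusion.

**PROPOSITION 2.** *Let $\psi$ and $\varphi$ be orbits starting at $N$, let $q_n,m_n',H_n'$ be the quantities associated with $\varphi$, and put $d_n=\psi_n-\varphi_n$. Let $h$ be non-decreasing and $1$-Lipschitz, with $h(0)=0$ and $|h|\leqslant\lambda$, where $\lambda\geqslant1$. Then*
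$$D_n=\sigma_n(p_n-q_n)\big(h(d_n)-h(d_{n+1})\big)$$
*is non-negative, and*
$$\sum_{n\geqslant N}ED_n\leqslant C\lambda\big(E|d_N|+E|d_{N+1}|+H_N+H_N'\big).$$

*Proof.* The sign follows from $p_n/q_n=e^{\sigma_n(d_n-d_{n+1})}$. By (2),
$$ED_n=E\big[\sigma_n(m_n-m'_n)h(d_n)\big],$$
and
$$\sigma_n(m_n-m_n')=s+\sigma_n\big(\vartheta(m_n)-\vartheta(m_n')\big),\qquad s=d_n-d_{n+2}=\sigma_n\log(m_n/m_n').$$
Let $\Phi(t)=\int_0^th$, so that $0\leqslant\Phi(t)\leqslant\lambda|t|$. Then
$$s\,h(d_n)\leqslant\Phi(d_n)-\Phi(d_{n+2})+2\lambda\min(s^2,|s|).$$
Since $\min(t^2,|t|)\leqslant C\vartheta(e^t)$, we obtain
$$ED_n\leqslant E\Phi(d_n)-E\Phi(d_{n+2})+C\lambda E\big[\vartheta(m_n)+\vartheta(m_n')\big].$$
The sum of the right side telescopes, by Proposition 1.

**PROPOSITION 3.** *For $\lambda\geqslant1$, let $D_n^\lambda$ equal $(p_n-1)\log p_n$ where $|\psi_n|,|\psi_{n+1}|\leqslant\lambda$, and $0$ elsewhere. Then $\sum_nED_n^\lambda\leqslant C\lambda$, and*
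$$H_n\leqslant C\lambda^{-1/2}+8\beta(\lambda/2)\qquad(n\geqslant\lambda^2).$$
*In particular $H_n\to0$.*

*Proof.* For the first assertion take $\varphi=0$ in Proposition 2, and let $h$ be truncation at $\pm\lambda$. It follows that $ED_n^\lambda\leqslant C/\lambda$ for some $n\leqslant\lambda^2$.

Both $\vartheta(p)$ and $((1-p)^+)^2$ are at most $(p-1)\log p$. Hence $-\log p_n\leqslant D_n^\lambda+\sqrt{D_n^\lambda}$ where $|\psi_n|,|\psi_{n+1}|\leqslant\lambda$. Elsewhere
$$-\log p_n\leqslant4(|\psi_n|-\lambda/2)^++4(|\psi_{n+1}|-\lambda/2)^+.$$
We integrate and use the fact that $H_n=-E\log p_n$ decreases.

*Proof of Theorem 1.* Take $\lambda=2^{k/2}$ and choose $n_k\in[2^k,2^{k+1})$ with $ED_{n_k}^\lambda\leqslant C2^{-k/2}$. The set where $|\psi_{n_k}|$ or $|\psi_{n_k+1}|$ exceeds $\lambda$ has measure at most $2\beta(0)2^{-k/2}$. Both bounds are summable, so $p_{n_k}\to1$ almost everywhere.

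We fill in the gaps with a square function, in the manner of Stein [12]. Put $r_n=\sqrt{p_n}$ and
$$c_n=E(r_n-r_{n+1})^2=E(\sqrt{m_n}-1)^2\leqslant E\,\vartheta(m_n).$$
Then $\sum c_n\leqslant H_0$, so $r_n-r_{n+1}\to0$ and $m_n\to1$ almost everywhere. We have $r_{n+1}=\sqrt{m_{n+1}}\,r_{n+2}$ and $E_{n+1}r_n^2=E_{n+1}r_{n+2}^2=1$. Expanding the squares therefore gives
$$c_n-c_{n+1}=E\big[\sqrt{m_{n+1}}\,(r_n-r_{n+2})^2\big].\tag{4}$$
As $\sum n(c_n-c_{n+1})\leqslant\sum c_n$, it follows that $\sum n(r_n-r_{n+2})^2<\infty$ almost everywhere. By the Cauchy–Schwarz inequality the oscillation of $r_n$ on $[2^k,2^{k+1})$ tends to zero almost everywhere, and the theorem follows.

For Theorem 2 we use the operator $T=E_0E_1$ on $\mathcal C$-measurable functions. It preserves order and constants, and on $L^2$ it is self-adjoint with spectrum in $[0,1]$. We quote the following from [2], [9] and [12]: for $f\in L^2$ we have $\|\sup_k|T^kf|\|_2\leqslant C\|f\|_2$, and $T^kf$ converges almost everywhere to the conditional expectation $\Pi f$ of $f$ on the invariant sets.

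**LEMMA 1.** *Let $Y_k,e_k$ $(k\geqslant1)$ be non-negative and $\mathcal C$-measurable, with $Y_1\leqslant e_1$ and $Y_{k+1}\leqslant TY_k+e_{k+1}$. Let $K\geqslant2$ and $\delta>0$. Let $V$ be the set on which, for some $k$, we have $Y_l\geqslant\delta$ for all integers $l\in[k,k+k/K]$. Then*
$$Q(V)\leqslant C\delta^{-1}\log K\sum_kEe_k.$$

*Proof.* We use the energy method for capacities. On $V$ let $\tau$ be the least such $k$. By monotone convergence we may replace $V$ by a subset on which $\tau$ is bounded. At each point of $V$ let $(\rho_l)$ be the uniform distribution on the integers of $[\tau,\tau+\tau/K]$, and put $\rho_l=0$ off $V$. We claim that
$$\sum_{k,l}\langle\rho_k,T^{|k-l|}\rho_l\rangle\leqslant C_0\log K\cdot Q(V).\tag{5}$$

First, $\langle f,\sum T^l\rho_l\rangle\leqslant\langle\sup_l|T^lf|,1_V\rangle$ for $f\in L^2$. So the maximal inequality gives
$$\sum_{k,l}\langle\rho_k,T^{k+l}\rho_l\rangle=\Big\|\sum_lT^l\rho_l\Big\|_2^2\leqslant CQ(V).$$
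Next, for $0\leqslant r<1$,
$$r^{|k-l|}-r^{k+l}=\frac2\pi\int_0^\pi\frac{1-r^2}{1-2r\cos\theta+r^2}\,\sin k\theta\,\sin l\theta\,d\theta.$$
The Poisson kernel here is at most $C/\theta$, and the left side vanishes at $r=1$. By the spectral theorem,
$$\sum_{k,l}\langle\rho_k,(T^{|k-l|}-T^{k+l})\rho_l\rangle\leqslant C\,E\int_0^\pi\Big|\sum_l\rho_l\sin l\theta\Big|^2\frac{d\theta}\theta.$$
On $V$ the inner sum has modulus at most $\min(2\tau\theta,\,1,\,\pi K/\tau\theta)$. The integral is thus at most $C\log K$, and (5) follows.

Put $U_k=\sum_{l\geqslant k}T^{l-k}\rho_l$ and $M=2C_0\log K$. Let $\rho_k'=\rho_k1_{\{U_k\leqslant M\}}$, and define $U_k'$ from $\rho'$ in the same way. By (5), $\sum E\rho_k'\geqslant Q(V)/2$. Where $U_k\leqslant M$ we have $U_k'\leqslant M$, and elsewhere $U_k'=TU_{k+1}'$. Downward induction gives $U_k'\leqslant M$ everywhere. Since $Y_l\leqslant\sum_{k\leqslant l}T^{l-k}e_k$,
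$$\tfrac12\delta Q(V)\leqslant\sum_l\langle\rho_l',Y_l\rangle\leqslant\sum_k\langle U_k',e_k\rangle\leqslant M\sum_kEe_k.$$

**PROPOSITION 4.** *Let $\psi$ be an orbit starting at $N$, with values in $[0,\lambda]$, where $\lambda\geqslant1$. Then $u_k=e^{-\psi_{2k}}$ converges almost everywhere, and*
$$E\sum_{2k\geqslant N}k(u_{k+1}-u_k)^2\leqslant C(N\lambda+\lambda^2).$$

*Proof.* Jensen's inequality and (1) give $u_{k+1}\leqslant Tu_k$ and $1/u_{k+1}\leqslant T(1/u_k)$. Thus $\Pi u_k$ decreases to an invariant function $u$, and $\limsup u_k\leqslant u$ by the quoted theorem. Since $Eu_k\to Eu$, we have $u_k\to u$ in $L^1$, and hence $1/u_k\to1/u$ in $L^1$. Therefore $\limsup1/u_k\leqslant\inf_l\Pi(1/u_l)\leqslant1/u$, which proves convergence.

Proposition 2, with $\varphi=0$ and $h$ the truncation at $\pm\lambda$, gives
$$\sum H_n\leqslant\sum E(p_n-1)\log p_n\leqslant C\lambda^2.$$
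Hence $\sum nE\,\vartheta(m_n)\leqslant NH_N+\sum H_n\leqslant C(N\lambda+\lambda^2)$. Finally, by (2),
$$(u_{k+1}-u_k)^2\leqslant\min(1,\log^2m_{2k})\leqslant C\vartheta(m_{2k}).$$

Orbits cannot be added, so we cannot split an unbounded one into bounded pieces. The following inequality for the difference of two orbits takes the place of linearity.

**PROPOSITION 5.** *Let $\psi\geqslant\varphi\geqslant0$ be orbits starting at an even $N$, and put $Y_k=(e^{-\varphi_{2k}}-e^{-\psi_{2k}})^2$. Then $Y_{k+1}\leqslant TY_k+e_{k+1}$ for $2k\geqslant N$, where $e_k\geqslant0$ and*
$$EY_{N/2}+\sum Ee_k\leqslant C\big(E(\psi_N-\varphi_N)+H_N\big).$$

*Proof.* Use the notation of Proposition 2, with $h(t)=1-e^{-t^+}$. Put $a_n=e^{-\varphi_n}\leqslant1$ and $z_n=h(d_n)$, so that $a_nz_n=e^{-\varphi_n}-e^{-\psi_n}$. For odd $n$, (1) and Jensen's inequality give $(a_{n+1}z_{n+1})^2\leqslant E_{n+1}(a_nz_n)^2$. For even $n$ we show that
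$$(a_{n+1}z_{n+1})^2\leqslant E_{n+1}(a_nz_n)^2+6E_{n+1}D_n.\tag{6}$$

Drop the subscript $n$, and mark the subscript $n+1$ by a prime. Put $\bar z=E'(qz)$ and $\Delta=z-\bar z$. We have $q=a'/a$ and $p(1-z)=q(1-z')$. The second relation gives $E'[p(z-z')]=0$ and $D=q(z-z')^2/(1-z)$. Consequently
$$z'-\bar z=E'D,\qquad E'(q\Delta^2)\leqslant E'[q(z-z')^2]\leqslant E'D.$$
Completing the square in $\bar z$, we find
$$\frac{z^2}{q^2}-\bar z^2(3-2q)-2\bar zq\Delta=\frac{\bar z^2(1-q)^2(1+2q)+2\bar z\Delta(1-q^3)+\Delta^2}{q^2}\geqslant-\frac{3+2q+q^2}{1+2q}\,\Delta^2.$$
The last coefficient has modulus at most $3+q$, and $a'^2(3+q)\leqslant4q$ because $a'\leqslant\min(1,q)$. Multiplying by $a'^2$ and applying $E'$ yields
$$E'(az)^2\geqslant(a'\bar z)^2-4E'D.$$
Since $z'^2-\bar z^2\leqslant2E'D$, this proves (6).

We may therefore take $e_{k+1}=6E_0E_1D_{2k}$. As $E\varphi_N\leqslant E\varphi_{N+1}\leqslant E\psi_{N+1}$, both $Ed_{N+1}$ and $H_N'$ are at most $Ed_N+H_N$. Also $Y_{N/2}\leqslant d_N$. Proposition 2 now gives the bound.

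**PROPOSITION 6.** *A non-negative orbit with $\psi_1\in\mathcal L$ converges almost everywhere to a finite limit.*

*Proof.* For $j\geqslant1$ put
$$\lambda_j=2^{2^j},\qquad N_j=\lambda_j^2,\qquad K_j=\lambda_{j+1}^4,\qquad\delta_j=j^{-3/2}.$$
Let $\varphi^j_n=\psi_n$ for $n<N_j$. From $N_j$ onwards let $\varphi^j$ be the orbit starting from $\min(\psi_{N_j},\lambda_j)$. Then $\varphi^j\leqslant\varphi^{j+1}\leqslant\psi$. Writing $u_k^j=e^{-\varphi^j_{2k}}$ and $u_k=e^{-\psi_{2k}}$, we have
$$0\leqslant f_k^j:=u_k^j-u_k^{j+1}\leqslant u_k^j-u_k.$$

Let $S_j$ be the sum in Proposition 4 for $\varphi^j$, so that $ES_j\leqslant C\lambda_j^3$. Outside a set of measure $C\delta_j^{-2}/\lambda_{j+1}$, both $S_j$ and $S_{j+1}$ are at most $\delta_j^2K_j/16$. There
$$|f_l^j-f_k^j|\leqslant\delta_j/2\qquad(k\leqslant l\leqslant k+k/K_j).$$
Indeed this is trivial if $k<K_j$. Otherwise $2k\geqslant N_{j+1}$, and it follows from the Cauchy–Schwarz inequality.

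So, outside the exceptional set, $f_k^j>\delta_j$ implies $(u_l^j-u_l)^2\geqslant\delta_j^2/4$ throughout this range of $l$. Lemma 1 and Propositions 5 and 3 give
$$Q\big(\sup_kf_k^j>\delta_j\big)\leqslant Cj^32^j\big(\lambda_j^{-1/2}+\beta(\lambda_j/2)\big).$$
By Proposition 1,
$$\beta(\lambda/2)\leqslant E\big[(1+\psi_1)1_{\{\psi_1>\lambda/4\}}\big]+e^{-\lambda/4}.$$
As $\psi_1\in\mathcal L$, the measures above have a finite sum. Hence $\sum_j\sup_kf_k^j<\infty$ almost everywhere, and there $u_k^j\to u_k$ uniformly in $k$.

Each sequence $(u_k^j)_k$ converges, by Proposition 4, so $(u_k)$ converges. Its limit is positive by Fatou's lemma, since $E\psi_n$ is bounded. Lastly, the proof of Theorem 1 applies to every orbit, so $\psi_{n+1}-\psi_n\to0$ almost everywhere.

*Proof of Theorem 2.* Let $N$ be even, and let $\chi$ be the orbit starting at $N$ from $\max(\psi_N,-\lambda)$. Then $\chi\geqslant\psi$ and $\chi_{N+1}\leqslant\log(e^{\psi_{N+1}}+e^{-\lambda})$. By (3), Proposition 6 applies to $\chi+\lambda$. Fatou's lemma and Proposition 1 give
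$$E\limsup\psi_n\leqslant E\lim\chi_n\leqslant E\chi_{N+1}.$$
Letting $\lambda\to\infty$ we obtain $E\limsup\psi_n\leqslant E\psi_{N+1}$. The same argument for $(-\psi_{n+1})$ gives $E\liminf\psi_n\geqslant E\psi_{N+2}$. The two bounds differ by $H_{N+1}$, which tends to zero. So $\psi_n$ converges almost everywhere to a finite limit, as required.

We turn to Theorem 3, which rests on a statement about finite matrices.

**PROPOSITION 7.** *For every large integer $J$ there are a connected finite matrix $Q$ of mass $1$ and a non-negative orbit such that*
$$\psi_n\leqslant2^{21J+1},\qquad E\psi_n+Q(\psi_n\neq0)\leqslant C/J\qquad(n=0,1),$$
*but $Q(\sup_{k\geqslant J}\psi_{2k}\geqslant1/500)\geqslant1/4$.*

It may help to think of $\psi$ as a temperature. We deliver small amounts of heat to $2^J$ sites in quick succession, so that each site profits from its predecessors on $J$ different scales. The use of such delays is Ornstein's idea [7], [13], but the delay in [13] needs temperatures exponential in its length. We need polynomial ones. We obtain them from timing devices which hold far more heat than they deliver, and we recover that heat for the next round by counter-current exchange.

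*Proof.* We divide by the total mass only at the end. Put
$$K=2^J,\quad R=K^2,\quad w=K^4,\quad G=K^{13},\quad L=K^{100},\quad\varepsilon=1/(2J+2).$$

(a) *The columns.* There are $RK$ *sites* $(r,i)$, with $1\leqslant r\leqslant R$ and $0\leqslant i<K$, each of mass $1$. There are also *tanks* $(r,i,\xi,j)$, where $\xi\in\{\pm1\}^{R+1}$ and $1\leqslant j\leqslant n_r=(2R-r+1)w$. We call $r$ the generation. All tanks have the same mass $\mu$, determined by
$$V:=n_12^{R+1}\mu=32\varepsilon/(Gw).$$

Let $\Theta$ be the map $\psi_{2n}\mapsto\psi_{2n+2}$, and call one application of it a *step*. Multiply the columns of $Q$ by $e^u$ and restore the row totals. If $m(z)$ is the ratio of the resulting total of column $z$ to its mass, then $\Theta u=u-\log m$.

(b) *The rows.* Write $\Lambda(t)=1/(1+e^{-t})$. A *valve* from column $b$ to column $a$, with capacity $\kappa$ and setting $\gamma\geqslant0$, is a row with entry $\kappa\Lambda(-\theta)$ in $b$ and $\kappa\Lambda(\theta)$ in $a$, where $\theta=(2\gamma+1)G$. In the operation just described it adds to the total of $b$, and subtracts from that of $a$, the *flow*
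$$F=\kappa\big[\Lambda(u(b)-u(a)-\theta)-\Lambda(-\theta)\big].$$
Always $-\kappa e^{-G}\leqslant F\leqslant\kappa$. Call $u/(2G)$ the *height* of a column. If the height of $b$ minus that of $a$ is at most $\gamma$, the valve is *closed*, and $|F|\leqslant\kappa e^{-G}$. If it is at least $\gamma+1$, the valve is *open*, and $|F-\kappa|\leqslant2\kappa e^{-G}$. The valves are listed in (c) and (d).

The sites of generation $r$ are joined by *mixing rows*, depending on an integer $\tau=\tau_r$ fixed in (c). For $1\leqslant k\leqslant J$, each dyadic block of $2^k$ sites has a row with entry $2^{-k}/\tau$ in each of its sites. Let $B_k$ denote averaging over these blocks, let $B_0=I$, and put
$$P=I-\sum_{k=1}^J(2^{-k}/\tau)(I-B_k).$$

To make $Q$ connected we add one strictly positive row, whose mass is $e^{-G}/L$ times the least column mass. Finally each column is made up to its prescribed mass by a row with a single entry. This is possible by (9) below.

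Let $F_z$ be the net flow into column $z$, including the contribution of the connecting row. At a tank, $-\log(1-t)\geqslant t$ gives
$$\Theta u(z)\geqslant u(z)+F_z/\mu.\tag{7}$$
At a site, with $W=1-e^{-u}$, the inequality $1/B_ke^u\leqslant B_ke^{-u}$ gives
$$1-e^{-\Theta u(z)}\geqslant PW(z)+(1-W(z))F_z.\tag{8}$$

We now prescribe a sequence $U_n$ which will be nearly a lower bound for $\Theta^nU_0$. Since only a lower bound is wanted, we may lower a tank whenever we please. Heights not mentioned stay constant. The sites, treated in (e), will always have heights in $[0,1]$.

Time is divided into stages $s=1,2,\ldots$, where stage $s$ has $(K+1)L^s$ steps, and each valve belongs to one stage. The stages are grouped into $R$ rounds. Put $X_r=\xi_r+\dots+\xi_{R+1}$ and
$$h_r=4w(R+2-r)+(i+2)wX_r^+.$$
Then $4w\leqslant h_r\leqslant w^2-2w$ for $1\leqslant r\leqslant R+1$. At the start of round $r$ the tanks of generation $r$ have heights $h_r$, and all other tanks have height $0$. In describing this round we write $h=h_{r+1}+2w$.

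(c) *Discharge.* This takes one stage, say $s$, and we put $\tau=L^s$. Pair the tanks of generation $r$ that differ only in $\xi_r$. If $X_{r+1}\leqslant0$, simply lower both to $h$.

If $X_{r+1}\geqslant1$, the pair consists of a tank $b$ of height $h+(i+4)w$ and a tank $a$ of height $h-iw$. Install a valve from $b$ to $a$, with setting $0$ and capacity $2Gw\mu/\tau$. Install a second valve from $a$ to site $(r,i)$, with setting $h$ and half that capacity.

Let $b$ fall by $w/\tau$ per step for $(i+2)\tau$ steps, reaching $h+2w$. Let $a$ rise by $w/\tau$ per step for $i\tau$ steps, reaching $h$, and then at half that speed for $2\tau$ steps. After this lower both to $h$.

The first valve is open during the motion. The second is closed during the first $i\tau$ steps and open during the last $\tau$. While $a$ rises at half speed, it is being charged the full capacity of the second valve.

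At least a quarter of the vectors $\xi$ have $X_{r+1}\geqslant1$, and $n_r\geqslant n_1/2$. So the tanks $a$ serving one site have total mass at least $V/16$. Thus during steps $(i+1)\tau\leqslant n<(i+2)\tau$ of the stage, site $(r,i)$ is fed by open valves of total capacity at least $2\varepsilon/\tau$. We say that it is then *lit*.

(d) *Renewal.* This is omitted when $r=R$. It is done simultaneously for all $(i,\xi)$. Denote the tanks of generation $r$ by $b_j$ and those of generation $r+1$ by $a_j$. Define $\delta\in(0,w]$ by $h=(w+1)(\delta+1)$.

For $j=1,\ldots,n_{r+1}$ in turn, and within each $j$ for $k=1,\ldots,w$, use one stage as follows. Install a valve from $b_{j+k}$ to $a_j$, with setting $k$ and capacity $2G\delta\mu$ divided by the length of the stage. If $b_{j+k}$ has not yet been used in this renewal, first lower it to $(k+1)(\delta+1)$. Otherwise its previous use has left it at that height. During the stage move the two heights linearly:
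$$a_j:\ (k-1)\delta\ \to\ k\delta,\qquad b_{j+k}:\ (k+1)(\delta+1)\ \to\ k(\delta+1)+1.$$
The valve is open throughout. Then lower $b_{j+k}$ by $1$, which closes it.

When all these stages are over, each $a_j$ has height
$$w\delta=h-h/(w+1)-w\geqslant h-2w=h_{r+1}.$$
Lower it to $h_{r+1}$, and lower every $b_j$ to $0$. This is the starting position of the next round.

Once its motion is over, every valve remains closed. For a renewal valve, the source does not rise and the receiver does not fall until the source is permanently at height $0$. The two tanks of a discharge pair have identical heights from the end of their motion onwards, and these never exceed $h$.

(e) *The sites.* On the sites of generation $r$ put $U_n=-\log(1-W_n)$, where $W_0=0$ and
$$W_{n+1}=PW_n+(\varepsilon/\tau)1_{\{\text{site lit at step }n\}}.$$
Since $B_kB_l=B_{\max(k,l)}$, we have $P^t=\sum_{k=0}^J\pi_t(k)B_k$. Here $\pi_t$ is the law of the maximum of $t$ independent variables, each equal to $k\geqslant1$ with probability $2^{-k}/\tau$ and otherwise to $0$. A block of $2^k$ sites is lit for $2^k\tau$ steps in all. So the terms involving $B_k$ contribute at most $\varepsilon$ to $W_n$, and $0\leqslant W_n\leqslant\frac12$.

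Consider site $i$ just after its last lit step. Suppose that $k\geqslant2$ and that $i$ lies in the upper half of its block of length $2^k$. The first quarter of that block was lit for $2^{k-2}\tau$ steps, at lags $t$ between $2^{k-2}\tau$ and $2^k\tau$. With $\eta=2^{-k}/\tau$ we have, for these $t$,
$$\pi_t(k)\geqslant(1-\eta)^t\big(1-(1-\eta)^t\big)\geqslant\tfrac14(1-e^{-1/4})>\tfrac1{20}.$$
So this $k$ contributes at least $\varepsilon/80$. At least half of the sites have $(J-1)/2$ or more such $k$. For large $J$, each of these sites has $U_n\geqslant W_n\geqslant1/400$ at some step $n\geqslant L$.

(f) *The errors.* There are at most $3R^2w^2=3K^{12}$ stages. A tank meets at most $2w+2$ valves, and a valve of stage $s$ has capacity at most $2Gw\mu/L^s$. The valves at a site have total capacity at most $32\varepsilon/\tau$. Hence at every column
$$\frac{\text{total capacity of its valves of stages}\geqslant s}{\text{its mass}}\leqslant K^{22}L^{-s}.\tag{9}$$

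Suppose that open valves carried exactly their capacity, that no valve flow were negative, and that closed valves, valves of future stages and the connecting row carried nothing. Then (7) and (8) would give $U_{n+1}\leqslant\Theta U_n$. By (b), (9) and $W_n\leqslant\frac12$, the true inequality during stage $s$ is
$$U_{n+1}\leqslant\Theta U_n+CK^{22}\big(L^{-s-1}+e^{-G}\big).$$
The sum of these errors over all steps is at most
$$CK^{35}/L+\exp\big(-K^{13}+CK^{12}\log K\big)=o(1).$$
Take $\psi_0=U_0$. Since $\Theta$ preserves order and commutes with constants, $\psi_{2n}\geqslant U_n-o(1)$ throughout the $R$ rounds. So for large $J$ at least half of the sites reach $1/500$.

(g) *The initial size.* The sites have total mass $RK$, and the tanks at most $RKV\leqslant\varepsilon RK$. The function $\psi_0$ vanishes on the sites and is at most $2Gw^2=2K^{21}$. The mean of $X_1^+$ is at most $\sqrt{R+1}$. So the integral of $\psi_0$ is at most
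$$2GKVw\big(4(R+1)+(K+1)\sqrt{R+1}\big)\leqslant C\varepsilon RK.$$
Also $0\leqslant\psi_1\leqslant2K^{21}$, and $\psi_1=\psi_0$ except on the valves and the connecting row. By (9) these rows carry a fraction at most $2K^{-78}$ of the mass. Dividing by the total mass completes the proof.

*Proof of Theorem 3.* We pass to an infinite product, as in [13]. Choose large $J_1<J_2<\cdots$ so that, with $\lambda_k=2^{22J_k}$,
$$\sum_k(1+g(\lambda_k))/J_k<\infty.$$
Let $Q_k$ and $\psi^k$ be given by Proposition 7. Put $Q=\bigotimes Q_k$, with the product row and column fields. The powers of $T$ take every function of finitely many columns to a constant in the limit, so $Q$ is connected.

By Proposition 1, $E\psi_n^k\leqslant C/J_k$ for all $n$. Independence and monotone convergence show that $\psi_n=\sum_k\psi_n^k$ is an orbit. It is the orbit of the ISP for
$$A=e^{\psi_0-\psi_1}Q,\qquad x=e^{\psi_1},\qquad y=e^{-\psi_0}.$$

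For $n=0,1$, almost surely only finitely many $\psi_n^k$ are non-zero. If the last of these has index $k$, then $\psi_n\leqslant\lambda_k$. Therefore
$$E[\psi_ng(\psi_n)]\leqslant\sum_kg(\lambda_k)\Big(E\psi_n^k+Q_k(\psi_n^k\neq0)\sum_{l<k}E\psi_n^l\Big)<\infty.$$

Each finite orbit $\psi^k$ converges to a constant $c_k$, so $\psi_n\to c=\sum c_k$ in $L^1$. In particular $\liminf\psi_{2n}\leqslant c$ almost everywhere. By the second Borel–Cantelli lemma, almost surely infinitely many of the $\psi^k$ reach $1/500$, at even times tending to infinity. All terms are non-negative, so for every $l$
$$\limsup\psi_{2n}\geqslant c_1+\dots+c_l+1/500.$$
Thus $(y_n)$ diverges almost everywhere, and by Theorem 1 so does $(x_n)$.

*Remark.* The multipliers in this example converge in measure to positive finite limits. So no choice of normalizing constants, such as that in Lemma 2 of [8], can make them converge almost everywhere to positive finite limits.

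We come finally to unspecified totals. Let $R_0\in\mathcal R$ and $C_0\in\mathcal C$. In the *modified* procedure we keep $x_n=1$ on $R_0$ and $y_n=1$ on $C_0$, and fit only the remaining totals.

**THEOREM 4.** *If $x=1$ on $R_0$ and $y=1$ on $C_0$, then Theorems 1 and 2 hold, under their respective hypotheses, for the modified procedure.*

*Proof.* Let $\Omega_n$ be $C_0$ for even $n$ and $R_0$ for odd $n$. Now $\psi_{n+1}$ is given by (1) off $\Omega_{n+1}$ and vanishes on $\Omega_{n+1}$. By induction, for each $N$ the later terms lie between the ordinary orbits starting at $N$ from $-\psi_N^-$ and $\psi_N^+$. For $N=0$, Proposition 1 applied to these two orbits shows that $(\psi_n)$ is uniformly integrable.

Put $m_n=p_n/p_{n+1}$. It equals $E_np_n$ off $\Omega_n$ and $1$ on $\Omega_n$. Since
$$\vartheta(p_n)-\vartheta(p_{n+1})=p_{n+1}(m_n-1)-\log m_n,$$
we still have $H_n-H_{n+1}=E\,\vartheta(m_n)$. The proof of Proposition 2 with $\varphi=0$ is unchanged, because $h(\psi_n)$ vanishes on $\Omega_n$. So the first assertion of Proposition 3 holds. Identity (4) holds as before off $\Omega_{n+1}$, and trivially on it, where $r_{n+2}=r_{n+1}$. These are all the facts used in the proof of Theorem 1, which therefore carries over.

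Now assume the hypothesis of Theorem 2. The two ordinary orbits starting at $0$ satisfy (3). For odd $N$, the ordinary orbit starting from $\psi_N^+$ lies below the upper of these, so by Proposition 6 it converges to an invariant function $v_N$. The $v_N$ decrease to some $v\geqslant\limsup\psi_n^+$, and $Ev\leqslant E\psi_N^+$ by Proposition 1. Uniform integrability then gives $\psi_N^+\to v$ in $L^1$ along odd $N$.

As $\psi_{n+1}-\psi_n\to0$, the function $v$ vanishes on $R_0\cup C_0$. On the invariant set $\{v>0\}$ the modified procedure thus coincides with the ordinary one, and converges by Theorem 2. The negative parts give in the same way a second invariant set on which the procedure converges. Off these two sets $\psi_n\to0$. This proves the theorem.

We do not know whether Theorem 2 holds in $L\log L$ itself, nor whether the hypothesis of Theorem 1 can be replaced by finiteness of the relative entropy of $Q$ with respect to $A$.
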